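\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,hyperref}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hth}{\hat\theta}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\tilde}{\widetilde}
\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{Feedback-Optimal Reinforcement Learning with Linear $Q^*$\\ via Active Expert Queries}
\author{Claude}
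\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning (RL) can require exponentially many samples even when the optimal action-value function $Q^*$ is linear in $d$ known features. A few queries to an expert are known to remove such barriers if the expert's \emph{state}-value function is linear and the agent can reset the environment. For linear \emph{action} values, the known guarantee also requires deterministic transitions. In this paper we settle the stochastic case. We give a polynomial-time algorithm that collects pools of trajectories on its own and asks an optimal expert about at most one state in each pool. It finds an $\epsilon$-optimal policy with $O(dH\log(dHB/\epsilon))$ queries and polynomially many episodes, where $H$ is the horizon and $B$ bounds the norm of the parameter. It needs no resets and no action gap, and neither bound depends on the number of actions. We prove that $\tilde\Omega(dH)$ queries are necessary for any polynomial sample budget, even with two actions, known transitions and a generative model. We also prove that optimality of the expert cannot be dropped: for a general expert with linear action values, $\tilde\Omega(\epsilon^{-1/2})$ queries are necessary.
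\end{abstract}

\section{Introduction}

Linearity of $Q^*$ is one of the most basic assumptions in RL with function approximation. By itself it does not make learning tractable, since the sample complexity can be exponential in the dimension or the horizon \cite{was21,wwk21,wsg22}. In many applications the agent can also ask a human expert what to do. Standard guarantees for imitation learning need a number of such questions that is polynomial in $1/\epsilon$. Human time is much more expensive than interaction with the environment, so one would like rewards to do nearly all of the work.

Amortila, Jiang, Madeka and Foster \cite{ajmf22} showed that this is sometimes possible. Their algorithm \textsc{Delphi} matches an expert whose state-value function is linear, using $O(d\log(B/\epsilon))$ queries and polynomially many samples. It resets the environment to test the Bellman equation at individual states, and asks the expert where the test fails. They extended the method to linear action values under deterministic transitions, which left the following question open.
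\begin{quote}
\emph{If only the action values are linear, do a few expert queries suffice in a stochastic MDP without resets? If so, how many are needed?}
\end{quote}
There are three difficulties. (1) The Bellman equation for $Q^*(s,a)$ involves the expert's action at every successor of $(s,a)$, so a violation does not identify a state to ask about. (2) Without resets, no state need ever be seen twice. (3) A policy that is $\epsilon$-suboptimal may disagree with the expert in only an $O(\epsilon)$ fraction of its episodes.

We start from an idea that Kong and Yang \cite{ky22} developed for a different problem, learning a reward function from a human teacher. Their agent first follows its own uncertainty to collect a pool of data. It then chooses queries from the pool according to confidence width. The teacher only has to bring the width below a fixed margin, so the number of queries does not depend on $\epsilon$. Our problem has no margin. We show that a suitably collected pool supplies its own scale, namely the current width, and that the expert is needed only at that scale. Rewards account for all finer precision. Our contributions are as follows.
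\begin{enumerate}
\item We give a pool-based update that makes $\Omega(1/H)$ expected progress on a logarithmic potential with at most one query, however small the current error is (Theorem~\ref{thm:pool}).
\item We obtain a polynomial-time online algorithm for linear $Q^*$ that makes $\tilde O(dH)$ queries to an optimal expert. It allows arbitrary stochastic transitions and any finite action set (Theorem~\ref{thm:main}).
\item We prove a lower bound of $\tilde\Omega(dH)$ queries (Theorem~\ref{thm:lower}). Thus the algorithm is optimal up to logarithmic factors, and the horizon-free query bound of \textsc{Delphi} is unattainable under stochastic transitions.
\item For an expert who may be suboptimal, as in \cite{ajmf22}, we answer the question negatively: the number of queries must grow as a power of $1/\epsilon$ (Theorem~\ref{thm:subopt}).
\end{enumerate}

\subsection{Related Work}

\paragraph{RL with Linear Optimal Values.}
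The problem is tractable when both transitions and rewards are deterministic \cite{wvr13}. Exponential lower bounds were proved in \cite{was21,wwk21,wsg22}. Our first lower bound borrows nearly orthogonal vectors and geometrically shrinking values from \cite{was21}. It borrows products of two scores and forced disagreement between consecutive guesses from \cite{wsg22}. What we add is a way to make each answer of the expert predictable with probability $1-\tilde O(1/H)$.

\paragraph{Learning with an Interactive Expert.}
The closest work is \cite{ajmf22}. Besides the upper bounds above, it proves lower bounds of $\tilde\Omega(\sqrt d)$ queries for linear values and $\tilde\Omega(d)$ for linear policies, neither of which grows with $H$. Interactive imitation learning \cite{rgb11} does not use rewards. Viano et al.\ \cite{vmh26} recently showed that it is possible when only the expert's action-value function is realizable. Our query loss, like their objective, comes from the performance difference lemma \cite{kl02}. Theorem~\ref{thm:subopt} implies that polynomial dependence on $1/\epsilon$ is unavoidable under their assumption, even if rewards are revealed. Selective sampling reduces the number of queries under margin or gap conditions \cite{sssw23}, which we do not assume.

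\paragraph{Active Learning and Cutting Planes.}
We take from \cite{ky22} the combination of uncertainty-driven exploration with width-based queries from a pool. The former goes back to reward-free RL \cite{jksy20}. Cutting a convex body near its sampled centroid is due to Bertsimas and Vempala \cite{bv04}, and cuts derived from best-action feedback appear in contextual recommendation \cite{ggk21}. We also use continuous exponential weights; see \cite{hek18}.

\section{Preliminaries}
\subsection{Episodic Markov Decision Process}
We consider an MDP with horizon $H$, a finite action set $\cA$, and a state space $\cS$ in which each state encodes its step $h\in[H]$. The initial state is drawn from a fixed distribution. Transitions are stochastic, and rewards are random and lie in $[0,1]$. A policy maps states to distributions over actions. Let $V^\pi$ be its expected total reward. It is \emph{$\epsilon$-optimal} if $V^\pi\ge\max_{\pi'}V^{\pi'}-\epsilon$.

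We write $Q^*(s,a)$ and $V^*(s)$ for the optimal value functions, with $V^*(s_{H+1})=0$, and set $\gap(s,a)=V^*(s)-Q^*(s,a)$. Telescoping the Bellman equation gives
\begin{equation}\label{eq:pdl}
\max_{\pi'}V^{\pi'}-V^\pi=\EE_\pi\sum_{h=1}^H\gap(s_h,a_h).
\end{equation}

\begin{assum}[Linear $Q^*$]\label{as:lin}
The agent knows a map $\phi:\cS\times\cA\to\RR^d$ with $\|\phi(s,a)\|_2\le1$ and a number $B\ge2$. There is $\theta^*\in\RR^d$ with $\|\theta^*\|_2\le B$ such that $Q^*(s,a)=\ip{\phi(s,a)}{\theta^*}$ for all $(s,a)$.
\end{assum}

\begin{assum}[Optimal Expert]\label{as:exp}
When queried at a state $s$, the expert returns an arbitrary action in $\arg\max_aQ^*(s,a)$.
\end{assum}

As in \cite{ajmf22}, one parameter serves all steps. Our algorithm is \emph{online}: it only plays complete episodes from the initial distribution, and it only asks about states it has seen. Our lower bounds allow a \emph{generative model}: the learner may sample a reward and a successor at any state-action pair, and may ask about any state.

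\paragraph{Additional Notations.}
We write $\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}$, and $\|\cdot\|_F$ is the Frobenius norm. Throughout, $\kappa=10^{-6}$ and $\epsilon\in(0,1)$. We have not optimized any constants.

\section{Technical Overview}
The agent keeps a log-concave density $\rho$ over parameters, with estimates $\hth$ and $\Sigma$ of its mean and covariance. These define the \emph{greedy policy} and the \emph{width} of a state:
\[
\hat\pi(s)\in\arg\max_a\ip{\phi(s,a)}{\hth},\qquad w(s)=\max_a\|\phi(s,a)\|_\Sigma .
\]
An action attaining $w(s)$ is called \emph{widest}. The width of a trajectory is $W=\max_hw(s_h)$. Learning proceeds in rounds, each with two phases.

\subsection{Phase 1: Unsupervised Exploration}
The agent looks for states of large width. On reaching one, it takes a widest action and then acts greedily. It keeps raising its target until the rest of the trajectory is, on average, no more than a constant factor wider than the chosen state. This ensures that the uncertainty in later decisions is comparable to the uncertainty being resolved. The search uses neither the expert nor the rewards, although rewards are recorded.

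\subsection{Phase 2: Active Expert Queries}
The agent compares the predicted values of the chosen actions with the returns that followed them. Suppose first that the returns nearly reach the predictions. Expected returns are lower bounds on $Q^*$, and we show that these lower bounds exclude a constant fraction of $\rho$. No query is needed.

Suppose instead that the returns fall short. Then either the predictions are too high or the greedy policy makes mistakes later on. Deciding between these explanations could take many queries, and we do not attempt it. A single query yields a linear loss on which $\theta^*$ beats $\hth$ in expectation under either explanation, and we reweight $\rho$ by this loss.

\section{Pool-Based Active Expert Queries}
This section describes Phase 2. Fix a smallest scale $\omega_0>0$. Let $\xi=\kappa\omega_0/(8dH)$, and let $\cB$ be the Euclidean ball of radius $\xi$ around $\theta^*$.

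\begin{defn}[Admissible Density]
A probability density $\rho$ is \emph{admissible} if it is proportional to the exponential of a linear function on a compact convex set that contains $\cB$ and lies in $\{\|\theta\|_2\le2B\}$, and is zero elsewhere. Its \emph{potential} is
\[
\Phi(\rho)=-\log\big(\mathrm{vol}(\cB)\,\rho(\theta^*)\big).
\]
If $\rho$ has mean $\mu$ and covariance $\Sigma_\rho$, we call $(\hth,\Sigma)$ \emph{accurate} when $\|\hth-\mu\|_{\Sigma_\rho^{-1}}\le\kappa$ and $\Sigma_\rho\preceq\Sigma\preceq2\Sigma_\rho$.
\end{defn}
An admissible density is convex on $\cB$, so Jensen's inequality gives
\begin{equation}\label{eq:pot}
\Phi(\rho)\ge-\log\rho(\cB)\ge0 .
\end{equation}

A \emph{pool} $\cD$ consists of $m\ge1$ trajectories $(s^i_h,a^i_h,r^i_h)_{h\in[H]}$, each with a marked step $\tau_i$, such that $a_h^i=\hat\pi(s_h^i)$ for all $h>\tau_i$. Let $W_i$ be the width of trajectory $i$, and define
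\[
\phi_i=\phi(s^i_{\tau_i},a^i_{\tau_i}),\quad w_i=\|\phi_i\|_\Sigma,\quad Z=\sum_iw_i,\quad G_i=\sum_{h\ge\tau_i}r^i_h,\quad v_i=\Big(1,\frac{\Sigma^{1/2}\phi_i}{w_i}\Big)\in\RR^{d+1}.
\]
Note that $\|v_i\|_2^2=2$. The analysis also uses the noise terms
\begin{equation}\label{eq:zeta}
\zeta_i=\sum_{h\ge\tau_i}\big(r_h^i+V^*(s^i_{h+1})-Q^*(s_h^i,a_h^i)\big)=G_i+\sum_{h>\tau_i}\gap(s_h^i,a_h^i)-\ip{\phi_i}{\theta^*}.
\end{equation}

\begin{defn}[Good Pool]\label{def:good}
A pool is \emph{good} if
\[
\min_iw_i\ge\omega_0,\qquad\sum_iW_i\le10Z,\qquad\Big\|\sum_i\zeta_iv_iv_i^\top\Big\|_F\le\frac{\kappa Z}{2(d+1)} .
\]
\end{defn}

\subsection{Algorithm}
The lower bounds supplied by the returns are collected in the matrix
\[
\Gamma(\theta)=\frac1Z\sum_i\big(\ip{\phi_i}{\theta}-G_i\big)v_iv_i^\top+\frac{\kappa}{d+1}I .
\]
The constraint $\Gamma(\theta)\succeq0$ says, up to slack, that predictions are at least the returns under every weighting of the pool by the square of an affine function of $\phi_i/w_i$. It is convex in $\theta$ and easy to check. Algorithm~\ref{alg:update} gives the full update.

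\begin{algorithm}[ht]
\caption{Active-Update$(\rho,\hth,\Sigma,\cD)$}\label{alg:update}
\begin{algorithmic}
\STATE $R\leftarrow Z^{-1}\sum_i(\ip{\phi_i}{\hth}-G_i)$
\IF{$R\le10^{-3}$}
\STATE \textbf{return} $\rho'(\theta)\propto\rho(\theta)\,\one\{\Gamma(\theta)\succeq0\}$
\ENDIF
\STATE Draw $i$ with probability proportional to $W_i$, and independently draw $h$ uniformly from $[H]$
\STATE $x\leftarrow0$
\IF{$h>\tau_i$}
\STATE Ask the expert for an action $a^\circ$ at $s_h^i$, and set $x\leftarrow\phi(s_h^i,a^\circ)-\phi(s_h^i,a_h^i)$
\ENDIF
\STATE $g\leftarrow(\phi_i/H-x)/W_i$
\STATE \textbf{return} $\rho'(\theta)\propto\rho(\theta)\exp(-\kappa\ip{g}{\theta-\hth})\,\one\{\ip{x}{\theta}\ge-2\xi\}$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantee}
\begin{thm}\label{thm:pool}
Suppose that Assumptions~\ref{as:lin} and~\ref{as:exp} hold, $\rho$ is admissible, $(\hth,\Sigma)$ is accurate and $\cD$ is good. Then Algorithm~\ref{alg:update} makes at most one query and returns an admissible density $\rho'$ with
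\[
\EE\,\Phi(\rho')\le\Phi(\rho)-\kappa^2/H .
\]
\end{thm}

\paragraph{Proof Sketch}
When $R$ is small, a moment computation shows that a constant fraction of $\rho$ violates the matrix constraint. When $R$ is large, \eqref{eq:zeta} gives $\EE\ip{g}{\hth-\theta^*}=\Omega(1/H)$. It remains to pay for the variance of $\ip{g}{\theta}$. If $x$ is small, this variance is $O(1/H^2)$. If $x$ is large, the halfspace removes a constant fraction of $\rho$, which covers the cost. Appendix~\ref{app:pool} gives the proof.

\section{Online RL with Active Expert Queries}
We now show how to collect good pools without resets. For sufficiently large absolute constants $C_1$ and $C_2$, set
\[
L=C_1d\log\frac{dHB}{\epsilon},\qquad\omega_0=\frac{\epsilon}{500HL},\qquad J=\Big\lceil\log_2\frac{3B}{\omega_0}\Big\rceil,\qquad T=\Big\lceil\frac{10LH}{\kappa^2}\Big\rceil,
\]
\[
\iota=\log\big(20T(J+3)^2\big),\qquad n=\big\lceil C_2(d^2H^3+B^2)\iota/\omega_0^2\big\rceil .
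\]
We choose $C_1$ so that $L\ge\max\{1,d\log(2B/\xi)\}$. This is possible because the right side grows only logarithmically in $C_1$.

\subsection{Exploration Phase}
Define the levels $\omega_k=2^k\omega_0$ for $0\le k\le J$. For $\mathcal I\subseteq\{0,\dots,J\}$, let $\pi^{\mathcal I}$ be the following history-dependent rule. It takes a widest action whenever, for some $k\in\mathcal I$, the current state is the first in the episode with width at least $\omega_k$. At all other steps it follows $\hat\pi$. In particular $\pi^\emptyset=\hat\pi$. Algorithm~\ref{alg:explore} adds levels to $\mathcal I$ until all higher levels are rare.

\begin{algorithm}[ht]
\caption{Width-Exploration$(\hth,\Sigma)$}\label{alg:explore}
\begin{algorithmic}
\STATE $\mathcal I\leftarrow\emptyset$
\LOOP
\STATE Run $\pi^{\mathcal I}$ for a fresh batch of $n$ episodes
\STATE For $0\le k\le J$, set $\hat\psi_k\leftarrow\omega_k^2\cdot(\text{fraction of the batch with }W\ge\omega_k)$
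\IF{$\mathcal I=\emptyset$}
\STATE If some $k$ has $\hat\psi_k>\omega_0^2$, add one such $k$ to $\mathcal I$. Otherwise \textbf{return} \textsc{done}.
\ELSE
\STATE Let $j=\max\mathcal I$. If some $k>j$ has $\hat\psi_k>4\hat\psi_j$, add one such $k$ to $\mathcal I$.
\STATE Otherwise \textbf{return} the episodes with $W\ge\omega_j$, each marked at its first step with $w(s_h)\ge\omega_j$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Learning Phase}
Algorithm~\ref{alg:main} alternates the two procedures. It stops when the greedy policy has small width along its own trajectories.

\begin{algorithm}[ht]
\caption{RL with Active Expert Queries}\label{alg:main}
\begin{algorithmic}
\STATE $\rho_1\leftarrow$ the uniform density on $\{\|\theta\|_2\le2B\}$
\FOR{$t=1,2,\dots,T$}
\STATE Sample from $\rho_t$ to obtain $(\hth,\Sigma)$, accurate with probability at least $1-1/(20T)$
\STATE $\cD\leftarrow\text{Width-Exploration}(\hth,\Sigma)$
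\STATE If $\cD=\textsc{done}$, \textbf{return} the greedy policy $\hat\pi$
\STATE $\rho_{t+1}\leftarrow\text{Active-Update}(\rho_t,\hth,\Sigma,\cD)$
\ENDFOR
\STATE \textbf{return} an arbitrary policy
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantee}
\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:lin} and~\ref{as:exp}, Algorithm~\ref{alg:main} returns an $(\epsilon/2)$-optimal policy with probability at least $4/5$. Running it $\lceil\log(2/\delta)\rceil$ times and keeping the policy with the best empirical return gives an $\epsilon$-optimal policy with probability at least $1-\delta$. In total this takes
\[
O\Big(dH\log\frac{dHB}{\epsilon}\,\log\frac2\delta\Big)\text{ expert queries}\qquad\text{and}\qquad\tilde O\Big(\frac{d^5H^6+d^3H^3B^2}{\epsilon^2}\Big)\text{ episodes},
\]
and $\poly(d,H,|\cA|,B,1/\epsilon,\log(1/\delta))$ arithmetic operations.
\end{thm}

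\begin{remark}
The first $\hth$ and every later one are computed by sampling from a log-concave density. No optimistic planning or nonconvex optimization oracle is used.
\end{remark}

\paragraph{Proof Sketch}
Algorithm~\ref{alg:explore} either returns a good pool or certifies that $\EE_{\hat\pi}W\le9\omega_0$. The potential starts at no more than $L$ and is nonnegative, so Theorem~\ref{thm:pool} allows only $O(LH)$ rounds. When the algorithm stops, the potential is still $O(L)$. Log-concave tails then put $\theta^*$ within $O(L)$ standard deviations of $\hth$ in every direction, and the greedy policy loses $O(HL\omega_0)$. Appendix~\ref{app:main} gives the proof.

\section{Lower Bounds on the Feedback Complexity}
A learner with unlimited samples needs no expert, so we bound the number of samples by $N$, following \cite{ajmf22}.

\subsection{Optimal Experts}
\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $N\ge dH\ge2$ and $\min\{d,H\}\ge C\log^{12}N$. There is a family of two-action MDPs with common features and common transitions, satisfying Assumptions~\ref{as:lin} and~\ref{as:exp} with $B=dH$, such that every learner with at most $N$ generative samples and at most
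\[
c\,dH/\log^{18}N
\]
expert queries fails to return a $0.02$-optimal policy with probability at least $1/2$ on some member of the family.
\end{thm}

When $d$ and $H$ are polynomially related, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the feedback complexity of learning with polynomially many samples is $\tilde\Theta(dH)$.

\paragraph{Proof Sketch}
An episode is a polylogarithmically long sequence of questions about a secret string over an alphabet of size $\tilde\Theta(H)$. At each step the environment offers a random answer to the current question, and the agent accepts or waits. The expert almost always says to wait, so $\tilde\Omega(H)$ queries are needed to hear anything else. Meanwhile the dependence of the values on the secret shrinks geometrically, so the rewards reveal almost nothing. One secret takes polylogarithmically many dimensions, and we use $\tilde\Omega(d)$ independent secrets. Appendix~\ref{app:lower} gives the proof.

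\subsection{General Experts}
Now let the expert follow a deterministic policy $\pi^\circ$ that need not be optimal at every state. Assumption~\ref{as:lin} is imposed on its action-value function $Q^{\pi^\circ}$ in place of $Q^*$, and the goal is $V^{\hat\pi}\ge V^{\pi^\circ}-\epsilon$.

\begin{thm}\label{thm:subopt}
Let $m=\lceil\log_2(N/\epsilon)\rceil+10$ and suppose $4m\epsilon<1$. There is a family of four-action MDPs and experts, with common features and transitions, $d=H=m+1$, $B=dH$ and linear $Q^{\pi^\circ}$, such that every learner with at most $N$ generative samples and at most $1/(64\sqrt{m\epsilon})$ expert queries has $V^{\hat\pi}<V^{\pi^\circ}-\epsilon$ with probability at least $1/2$ on some member. Each expert in the family satisfies $V^{\pi^\circ}=\max_\pi V^\pi$.
\end{thm}

Taking $N=\exp(\log^2(1/\epsilon))$ rules out any learner with $\poly(d,H,B,1/\epsilon)$ samples and $\poly(d,H,B,\log(1/\epsilon))$ queries. This holds even though the expert errs only at states it never visits. The proof is in Appendix~\ref{app:subopt}.

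\section{Conclusions and Discussions}
We determined, up to logarithmic factors, how many queries to an optimal expert make RL with linear $Q^*$ tractable in stochastic MDPs. The answer is $dH$, it is attained online and in polynomial time, and a generative model does not improve it. For general experts no bound logarithmic in $1/\epsilon$ is possible.

Our constants, the polynomial in the number of episodes, and the logarithmic factors in Theorem~\ref{thm:lower} are large. We do not know whether the factor $\log(1/\epsilon)$ in Theorem~\ref{thm:main} is necessary, or whether the exponent $1/2$ in Theorem~\ref{thm:subopt} is tight.

\begin{thebibliography}{99}
\bibitem{ajmf22} P.~Amortila, N.~Jiang, D.~Madeka and D.~P.~Foster. A few expert queries suffices for sample-efficient RL with resets and linear value approximation. NeurIPS, 2022. arXiv:2207.08342.
\bibitem{bv04} D.~Bertsimas and S.~Vempala. Solving convex programs by random walks. Journal of the ACM, 2004.
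\bibitem{ggk21} S.~Gollapudi, G.~Guruganesh, K.~Kollias, P.~Manurangsi, R.~Paes Leme and J.~Schneider. Contextual recommendations and low-regret cutting-plane algorithms. NeurIPS, 2021.
\bibitem{gls88} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. Geometric Algorithms and Combinatorial Optimization. Springer, 1988.
\bibitem{hek18} D.~van der Hoeven, T.~van Erven and W.~Kot{\l}owski. The many faces of exponential weights in online learning. COLT, 2018.
\bibitem{jksy20} C.~Jin, A.~Krishnamurthy, M.~Simchowitz and T.~Yu. Reward-free exploration for reinforcement learning. ICML, 2020.
\bibitem{kl02} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
\bibitem{ky22} D.~Kong and L.~F.~Yang. Provably feedback-efficient reinforcement learning via active reward learning. NeurIPS, 2022. arXiv:2304.08944.
\bibitem{lv07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures and Algorithms, 2007.
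\bibitem{pin94} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.
\bibitem{rgb11} S.~Ross, G.~Gordon and J.~A.~Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.
\bibitem{sssw23} A.~Sekhari, K.~Sridharan, W.~Sun and R.~Wu. Selective sampling and imitation learning via online regression. NeurIPS, 2023. arXiv:2307.04998.
\bibitem{vmh26} L.~Viano, A.~Moulin, A.~Huang, V.~Cevher, P.~Amortila and D.~J.~Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.
\bibitem{wwk21} Y.~Wang, R.~Wang and S.~M.~Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. NeurIPS, 2021. arXiv:2103.12690.
\bibitem{was21} G.~Weisz, P.~Amortila and Cs.~Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. ALT, 2021. arXiv:2010.01374.
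\bibitem{wsg22} G.~Weisz, Cs.~Szepesv\'ari and A.~Gy\"orgy. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. ALT, 2022. arXiv:2110.02195.
\bibitem{wvr13} Z.~Wen and B.~Van Roy. Efficient exploration and value function generalization in deterministic systems. NeurIPS, 2013.
\end{thebibliography}

\newpage
\appendix
\paragraph{Road map for the appendices}
Appendices~\ref{app:pool} to~\ref{app:subopt} prove the four theorems in order. Appendix~\ref{app:ext} treats noisy experts and step-dependent parameters.

\section{Proof of Theorem 1}\label{app:pool}
Linear images of log-concave distributions are log-concave. We use the following facts from \cite[Section 5]{lv07}.

\begin{lem}\label{lem:lc}
Let $Y$ be a real log-concave random variable with mean $0$ and variance $\sigma^2>0$. Then (a) $\PP(Y\ge0)\in[1/e,1-1/e]$; (b) the density of $Y$ is at most $1/\sigma$; (c) $\PP(|Y|>u\sigma)\le e^{1-u}$ for all $u\ge0$.
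\end{lem}

Integrating (c) gives $\EE|Y|^k\le e\,k!\,\sigma^k$. Hence $\EE e^Y\le1+e\sum_{k\ge2}\sigma^k\le1+6\sigma^2$ when $\sigma\le1/2$. Accuracy gives $|\ip{z}{\mu-\hth}|\le\kappa\|z\|_{\Sigma_\rho}\le\kappa\|z\|_\Sigma$. Together these imply
\begin{equation}\label{eq:mgf}
\log\EE_{\theta\sim\rho}\exp\ip{z}{\theta-\hth}\le\kappa\|z\|_\Sigma+6\|z\|_\Sigma^2\qquad\text{whenever }\|z\|_\Sigma\le1/2 .
\end{equation}

We first check that neither constraint removes any point of $\cB$.

\begin{lem}[Validity]\label{lem:valid}
The density $\rho'$ is admissible.
\end{lem}
\begin{proof}
Both constraints define closed convex sets. Let $\theta\in\cB$. Gaps are nonnegative, so \eqref{eq:zeta} gives $\ip{\phi_i}{\theta}-G_i\ge-\zeta_i-\xi$. Since $Z\ge m\omega_0$ and $\|v_i\|_2^2=2$,
\[
\Gamma(\theta)\succeq\Big(\frac{\kappa}{d+1}-\frac{\kappa}{2(d+1)}-\frac{2\xi}{\omega_0}\Big)I\succeq0 .
\]
For the halfspace, optimality of the expert gives $\ip{x}{\theta^*}\ge0$. As $\|x\|_2\le2$, we have $\ip{x}{\theta}\ge-2\xi$.
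\end{proof}

The next lemma covers the case in which rewards suffice.

\begin{lem}[Progress from Rewards]\label{lem:free}
If $R\le10^{-3}$, then $\Phi(\rho')\le\Phi(\rho)-\kappa$.
\end{lem}
\begin{proof}
Let $\cG=\{\theta:\Gamma(\theta)\succeq0\}$. Since $\Phi(\rho')-\Phi(\rho)=\log\rho(\cG)$, it suffices to show $\rho(\cG^c)\ge\kappa$. If $\mu\notin\cG$, a separating hyperplane and Lemma~\ref{lem:lc}(a) give $\rho(\cG^c)\ge1/e$. So assume $\Gamma(\mu)\succeq0$. By accuracy,
\[
\operatorname{tr}\Gamma(\mu)=\frac2Z\sum_i\big(\ip{\phi_i}{\mu}-G_i\big)+\kappa\le2(R+\kappa)+\kappa\le0.003 .
\]
Draw $\theta\sim\rho$, and put $u=(-20,\Sigma^{-1/2}(\theta-\mu))$ and $y_i=\ip{\phi_i}{\theta-\mu}/w_i$. Then $\ip{v_i}{u}=y_i-20$, so
\[
u^\top\Gamma(\theta)u=u^\top\Gamma(\mu)u+Y,\qquad Y=\sum_i\frac{w_i}{Z}\,y_i(y_i-20)^2 .
\]
The first term is nonnegative. Because $\EE uu^\top\preceq400I$, its mean is at most $1.2$.

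Each $y_i$ is log-concave with mean $0$ and variance in $[1/2,1]$. Therefore
\[
\EE\,y_i(y_i-20)^2=\EE y_i^3-40\,\EE y_i^2\le6e-20\le-3,
\]
\[
\|y_i(y_i-20)^2\|_{L^2}\le\sqrt{720e}+40\sqrt{24e}+400\le800 .
\]
Since $Y$ is a convex combination of these variables, $\EE Y\le-3$ and $\|Y\|_{L^2}\le800$. On $\cG$ we have $u^\top\Gamma(\theta)u\ge0$. By Cauchy--Schwarz,
\[
0\le\EE\big[\one_\cG\,u^\top\Gamma(\theta)u\big]\le1.2+\EE Y-\EE[\one_{\cG^c}Y]\le-1.8+800\sqrt{\rho(\cG^c)} .
\]
Thus $\rho(\cG^c)\ge(1.8/800)^2>\kappa$.
\end{proof}

It remains to analyze a query.

\begin{lem}[Progress from a Query]\label{lem:query}
If $R>10^{-3}$, then $\EE\,\Phi(\rho')\le\Phi(\rho)-\kappa^2/H$.
\end{lem}
\begin{proof}
Let $D=\EE_{\theta\sim\rho}[\exp(-\kappa\ip{g}{\theta-\hth})\one\{\ip{x}{\theta}\ge-2\xi\}]$ be the normalizing constant. Then
\begin{equation}\label{eq:step}
\Phi(\rho')-\Phi(\rho)=\log D-\kappa\ip{g}{\hth-\theta^*}.
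\end{equation}

We claim that $\log D\le26\kappa^2/H$ for every outcome. If $\|x\|_\Sigma\le W_i/H$, then $\|g\|_\Sigma\le2/H$ and the claim follows from \eqref{eq:mgf}. Otherwise put $\sigma=\|x\|_{\Sigma_\rho}$. Then $\sigma\ge\omega_0/(\sqrt2H)$, so $2\xi\le\kappa\sigma$. The action $a_h^i$ is greedy, so $\ip{x}{\hth}\le0$ and hence $\ip{x}{\mu}\le\kappa\sigma$. By Lemma~\ref{lem:lc}(a) and (b),
\[
\rho\{\ip{x}{\theta}\ge-2\xi\}\le\rho\{\ip{x}{\theta-\mu}\ge-2\kappa\sigma\}\le1-1/e+2\kappa\le2/3 .
\]
Moreover $\|x\|_\Sigma\le2W_i$, so $\|g\|_\Sigma\le3$. Cauchy--Schwarz and \eqref{eq:mgf} with $z=-2\kappa g$ give $D^2\le\frac23\exp(222\kappa^2)<1$. This proves the claim.

If $h>\tau_i$, then $\ip{x}{\hth}\le0$ and $\ip{x}{\theta^*}=\gap(s_h^i,a_h^i)$, whichever optimal action the expert returns. So for every $(i,h)$,
\[
W_i\ip{g}{\hth-\theta^*}\ge\frac1H\ip{\phi_i}{\hth-\theta^*}+\one\{h>\tau_i\}\,\gap(s_h^i,a_h^i).
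\]
The pair $(i,h)$ has probability $W_i/(H\sum_lW_l)$. Using \eqref{eq:zeta},
\[
\EE\ip{g}{\hth-\theta^*}\ge\frac{\sum_i(\ip{\phi_i}{\hth}-G_i+\zeta_i)}{H\sum_iW_i}\ge\frac{R-\kappa}{10H}\ge\frac{99\kappa}{H}.
\]
Here $|\sum_i\zeta_i|\le\kappa Z$, because this sum is the top left entry of the matrix in Definition~\ref{def:good}. Substituting both bounds into \eqref{eq:step} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
Combine Lemmas~\ref{lem:valid}, \ref{lem:free} and~\ref{lem:query}.
\end{proof}

\section{Proof of Theorem 2}\label{app:main}
\subsection{Analysis of the Exploration Phase}
We use the following inequality \cite[Theorem 3.5]{pin94}. A martingale in a Hilbert space that starts at zero and has $k$ increments of norm at most $b$ ends with norm at most $b\sqrt{2k\iota}$, except with probability $2e^{-\iota}$.

\begin{lem}\label{lem:explore}
Let $\rho$ be admissible and $(\hth,\Sigma)$ accurate. Algorithm~\ref{alg:explore} uses at most $J+2$ batches. With probability at least $1-1/(20T)$, either it returns a good pool, or it returns \textsc{done} and $\EE_{\hat\pi}W\le9\omega_0$.
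\end{lem}
\begin{proof}
Every batch but the last adds a new level, which gives the first claim. The support of $\rho$ has radius at most $2B$, so all widths are at most $2\sqrt2B<\omega_J\le6B$.

\emph{Concentration.} Fix a batch and let $\psi_k=\omega_k^2\,\PP_{\pi^{\mathcal I}}(W\ge\omega_k)$. We have $n\omega_0^2/(2\omega_k^2)\ge C_2\iota/72$. By multiplicative Chernoff bounds, except with probability $(J+1)e^{-\iota}$, all $k$ satisfy
\begin{equation}\label{eq:chern}
\psi_k\ge\omega_0^2/2\ \Rightarrow\ \hat\psi_k\ge\psi_k/2,\qquad\qquad\psi_k<\omega_0^2/2\ \Rightarrow\ \hat\psi_k\le\omega_0^2 .
\end{equation}
If $\mathcal I\ne\emptyset$, form the candidate pool at level $j=\max\mathcal I$, whether or not it is returned. Its marked steps are stopping times, and all later actions are greedy. Condition on each episode up to its marked state and action, and on the whole episode if it has no mark. This fixes $m$ and the vectors $v_i$. By the first expression in \eqref{eq:zeta}, $\sum_i\zeta_iv_iv_i^\top$ is then a sum of at most $mH$ martingale increments of Frobenius norm at most $2H$. Except with probability $2e^{-\iota}$,
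\begin{equation}\label{eq:noise}
\Big\|\sum_i\zeta_iv_iv_i^\top\Big\|_F\le\sqrt{8mH^3\iota}.
\end{equation}
By the choice of $\iota$, \eqref{eq:chern} and \eqref{eq:noise} hold for all batches with probability at least $1-1/(20T)$. Assume that they do.

\emph{The output is \textsc{done}.} Then \eqref{eq:chern} gives $\psi_k\le2\omega_0^2$ for all $k$, and
\[
\EE_{\hat\pi}W\le\omega_0+\sum_k2\omega_k\,\PP_{\hat\pi}(W\ge\omega_k)\le\omega_0+4\omega_0\sum_{k\ge0}2^{-k}=9\omega_0 .
\]

\emph{The output is a pool.} We show by induction that every batch with $j=\max\mathcal I$ has $\hat\psi_j\ge\omega_0^2/4$. When a level $k$ is added, $\hat\psi_k>\omega_0^2$. This is immediate for the first level and follows from the induction hypothesis for later ones. By \eqref{eq:chern}, $\psi_k\ge\omega_0^2/2$. The rules $\pi^{\mathcal I}$ and $\pi^{\mathcal I\cup\{k\}}$ agree until a state of width at least $\omega_k$ is reached, so $\psi_k$ is unchanged in the next batch. Applying \eqref{eq:chern} to that batch completes the induction.

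In the last batch we therefore have $m\omega_j^2\ge n\omega_0^2/4$. The marked actions are widest, so $w_i\ge\omega_j\ge\omega_0$ and $Z\ge m\omega_j\ge\omega_0\sqrt{mn}/2$. With \eqref{eq:noise} and the choice of $n$, this gives the third condition of Definition~\ref{def:good}. Finally, for $k>j$ at most $4\cdot4^{j-k}m$ episodes have $W\ge\omega_k$. Hence
\[
\sum_iW_i\le2\omega_jm+\sum_{k>j}2\omega_k\cdot4\cdot4^{j-k}m\le10\,\omega_jm\le10Z .\qedhere
\]
\end{proof}

\subsection{Analysis of the Returned Policy}
\begin{lem}\label{lem:stop}
Let $\rho$ be admissible and $(\hth,\Sigma)$ accurate. If $\Phi(\rho)\le10L$ and $\EE_{\hat\pi}W\le9\omega_0$, then $\hat\pi$ is $(\epsilon/2)$-optimal.
\end{lem}
\begin{proof}
By \eqref{eq:pot}, $\rho(\cB)\ge e^{-10L}$. Let $\phi$ be any feature vector. If $|\ip{\phi}{\theta^*-\mu}|>\xi+(10L+1)\|\phi\|_{\Sigma_\rho}$, then Lemma~\ref{lem:lc}(c) would give $\rho(\cB)<e^{-10L}$. Using accuracy, we conclude that
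\[
|\ip{\phi}{\theta^*-\hth}|\le\xi+12L\|\phi\|_\Sigma .
\]
Since $\hat\pi$ is greedy, $\gap(s,\hat\pi(s))\le2\xi+24Lw(s)$. By \eqref{eq:pdl}, its suboptimality is at most $H(2\xi+216L\omega_0)\le218HL\omega_0\le\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a round \emph{good} if its estimates are accurate and the conclusion of Lemma~\ref{lem:explore} holds. The density $\rho_1$ is admissible, and good rounds preserve admissibility. So all executed rounds are good with probability at least $9/10$.

Let $A_t$ be the event that rounds $1,\dots,t$ are good and none of them returns a policy. This event is determined before Algorithm~\ref{alg:update} draws $(i,h)$ in round $t$. Set $X_0=\Phi(\rho_1)=d\log(2B/\xi)\le L$ and
\[
X_t=\big(\Phi(\rho_{t+1})+t\kappa^2/H\big)\one_{A_t}.
\]
The events $A_t$ decrease, so \eqref{eq:pot} and Theorem~\ref{thm:pool} show that $(X_t)$ is a nonnegative supermartingale. By Ville's inequality, $\sup_tX_t<10L$ with probability at least $9/10$.

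Suppose both events hold. Since $T\kappa^2/H\ge10L$, the event $A_T$ fails, so some round $t\le T$ returns a policy. In that round $\Phi(\rho_t)\le X_{t-1}<10L$, and Lemma~\ref{lem:stop} applies. One run thus succeeds with probability at least $4/5$. It always uses at most $T$ queries and $T(J+2)n$ episodes.

Among $\lceil\log(2/\delta)\rceil$ runs, one succeeds with probability at least $1-\delta/2$. By Hoeffding's inequality, $\tilde O(H^2/\epsilon^2)$ further episodes estimate the values of all returned policies to within $\epsilon/4$ with probability at least $1-\delta/2$. This proves the statistical claims.

For the running time, consider a round whose predecessors were all good. The support of $\rho_t$ is a ball of radius $2B$ intersected with at most $T$ halfspaces and linear matrix inequalities. It therefore has a polynomial-time separation oracle, and it contains a ball of radius $\xi$. Ellipsoidal rounding \cite[Section 4.6]{gls88} finds a ball of radius $\xi/\poly(d)$ inside it. On the support, $\log\rho_t$ is affine with gradient of norm at most $3T/\omega_0$. Given a membership oracle and an inner ball, such a density can be sampled to inverse-polynomial total variation error in time polynomial in $d$, the two radii, their reciprocals and this gradient bound \cite{lv07}. Fourth moments are bounded by Lemma~\ref{lem:lc}. So by Chebyshev's inequality, the empirical mean and $3/2$ times the empirical covariance of $\poly(d,T)$ samples are accurate with probability at least $1-1/(20T)$. If an earlier round was bad and sampling fails or exceeds this time bound, the run returns an arbitrary policy. All other steps take polynomial time, including a scan of $\cA$ at each visited state.
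\end{proof}

\section{Proof of Theorem 3}\label{app:lower}
Both lower bounds obtain their features from the following standard observation.

\begin{lem}\label{lem:feat}
Consider a finite matrix with entries in $[0,H]$ and rank at most $d$, whose rows are indexed by pairs $(s,a)$ and whose columns are indexed by instances. Its entries can be written as $\ip{\phi(s,a)}{\theta}$, where $\phi$ depends only on the row, $\theta$ depends only on the column, $\|\phi(s,a)\|_2\le1$ and $\|\theta\|_2\le dH$.
\end{lem}
\begin{proof}
Among the rows, choose a basis of the row space with maximum volume. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. Let $\phi(s,a)$ be the coefficient vector divided by $\sqrt d$. Let $\theta$ be $\sqrt d$ times the entries of the column in the basis rows. Pad both with zeros.
\end{proof}

\subsection{Secrets and Scores}
Notation in this appendix is independent of that in Appendices~\ref{app:pool} and~\ref{app:main}. Set
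\[
K=\lceil\log_2N\rceil+20,\qquad\gamma=\frac1{32K},\qquad p=32K^2,\qquad M=\Big\lfloor\frac{H}{256K^6}\Big\rfloor .
\]
For $C$ large enough, $200K\le M\le2^{K-20}$. A \emph{secret} is a uniformly random $x\in[M]^p$.

Take a prime $P\in[32K^2,64K^2]$. Assign to the elements $u\in[M]$ distinct polynomials of degree less than $K$ over $\mathbb F_P$. Let $e_u\in\RR^{P^2}$ be the indicator vector of the graph of the polynomial, divided by $\sqrt P$. Put $\sigma(u,u')=\ip{e_u}{e_{u'}}$. Distinct polynomials agree at fewer than $K$ points, so
\[
\sigma(u,u)=1,\qquad0\le\sigma(u,u')\le\gamma\quad(u\ne u').
\]
We add a skip symbol $\bot$, with $\sigma(\bot,\cdot)=\gamma$. For $b\in([M]\cup\{\bot\})^p$, define the score
\[
S_b(x)=\frac1p\sum_{j=1}^p\sigma(b_j,x_j).
\]
If $S_b(x)>2\gamma$, then $b$ and $x$ agree in more than $\gamma p=K$ positions. Hence, for every fixed $b$,
\begin{equation}\label{eq:score}
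\EE\,S_b(x)\le\gamma+\frac1M,\qquad\PP(S_b(x)>2\gamma)\le\binom pKM^{-K}\le\Big(\frac{32eK}{M}\Big)^K\le2^{-K}.
\end{equation}
Let $\cV$ be the space of functions of $x$ that are polynomials of degree at most two in the entries of $e_{x_1},\dots,e_{x_p}$. Its dimension is at most $d_0=(1+pP^2)^2=O(K^{12})$.

\subsection{A Tree of Questions}
We build a tree, independent of $x$, in which every node $\nu$ carries a function $F_\nu\in\cV$. An internal node has a skip child $\nu\bot$ and one child $\nu u$ for each of its $m_\nu$ \emph{answers} $u$. An answer asserts the values of one or more coordinates of $x$, so it is true with probability at most $1/M$. At most one answer at a node is true. We call $x$ \emph{regular at $\nu$} if some answer $u^*$ is true and
\begin{equation}\label{eq:reg}
F_{\nu u^*}(x)=F_\nu(x)\ge F_{\nu\bot}(x)\ge F_{\nu u}(x)\qquad\text{for every answer }u\ne u^* .
\end{equation}

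\begin{lem}\label{lem:tree}
There is such a tree of depth at most $256K^4$, with $m_\nu\le KM$ and $|F_\nu|\le1$, that has the following properties.
\begin{enumerate}
\item[(i)] At each internal node, $x$ is regular with probability at least $1-2\cdot2^{-K}$.
\item[(ii)] At each leaf, $|F_\nu(x)+1|\le2\cdot2^{-K}$ for all $x$.
\item[(iii)] The root has $F=1/2$. Every $x$ is regular at every node of depth less than $p$. Every node of depth $p$ has $F=S_b/2$ for some $b$.
\end{enumerate}
\end{lem}
\begin{proof}
Each path from the root to a leaf consists of $4K^2$ cycles. A cycle starts at a node with
\begin{equation}\label{eq:base}
F(x)=\lambda-1+\lambda Y(x),\qquad Y(x)=\frac1p\sum_{j=1}^py_j(x_j).
\end{equation}
Here $\lambda\in(0,1]$, and each $y_j:[M]\to[0,1]$ is an affine function of $e_{x_j}$. We also maintain a string $z\in[M]^p$ such that $y_j(u)\le1/2$ whenever $u\ne z_j$. At the root, $\lambda=1$, $y_j\equiv1/2$ and $z$ is arbitrary. A cycle has two stages, after which \eqref{eq:base} holds again with a smaller $\lambda$.

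\emph{Stage 1: multiplication by a score.} After $b_1,\dots,b_{i-1}$ have been chosen, the function is
\[
F=\lambda-1+\lambda Y\cdot\frac1p\Big(\sum_{j<i}\sigma(b_j,x_j)+p-i+1\Big).
\]
The answers are the $M$ possible values of $x_i$. Answer $u$ sets $b_i=u$, and skipping sets $b_i=\bot$. The value of $\sigma(b_i,x_i)$ is $1$ for the true answer, $\gamma$ for a skip, and at most $\gamma$ otherwise. As $Y\ge0$, every $x$ is regular. After $p$ questions, $F=\lambda-1+\lambda YS_b$. In the first cycle this gives (iii).

\emph{Stage 2: reduction of the degree.} Set $y_j(\bot)=0$ and $\pen(\bot,\cdot)=0$, and for $u\in[M]$ set $\pen(u,\cdot)=8\gamma(1-\sigma(u,\cdot))$. After $u_1,\dots,u_{i-1}\in[M]\cup\{\bot\}$ have been chosen, the function is
\[
F=\lambda-1+\frac\lambda p\Big[\Big(\sum_{j<i}y_j(u_j)+\sum_{j\ge i}y_j(x_j)\Big)S_b(x)-\sum_{j<i}\pen(u_j,x_j)\Big].
\]
Skipping sets $u_i=\bot$. An answer asserts the coordinates of $x$ from position $i$ up to the first disagreement with $z$. That is, the answers are the strings
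\[
(u_i,\dots,u_l)=(z_i,\dots,z_{l-1},u_l),\qquad u_l\in[M]\setminus\{z_l\},\quad i\le l\le\min\{i+K-1,p\},
\]
together with $(z_i,\dots,z_p)$ if $p-i+1<K$. There are at most $KM$ answers, and none is a prefix of another. Exactly one is true, unless $x$ agrees with $z$ in the $K$ positions $i,\dots,i+K-1$. That event has probability at most $2^{-K}$.

Suppose that a true answer exists and $S_b(x)\le2\gamma$. Fixing $u_j$ changes $F$ by $\lambda/p$ times
\[
\big(y_j(u_j)-y_j(x_j)\big)S_b(x)-\pen(u_j,x_j).
\]
This quantity is $0$ if $u_j=x_j$, and lies in $[-2\gamma,0]$ if $u_j=\bot$. Otherwise it is at most $2\gamma-8\gamma(1-\gamma)\le-2\gamma$. The changes add over the entries of an answer, and a false answer has at least one wrong entry. So \eqref{eq:reg} holds. Together with \eqref{eq:score}, this proves (i).

\emph{End of the cycle.} Any $K$ consecutive positions contain a $j$ with $u_j\ne z_j$, and there $y_j(u_j)\le1/2$. Since $K$ divides $p$,
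\[
\bar y:=\frac1p\sum_jy_j(u_j)\le1-\frac1{2K}=1-16\gamma .
\]
The final function of Stage 2 has the form \eqref{eq:base} with
\[
\lambda'=(1-8\gamma)\lambda,\qquad y_j'(\cdot)=\frac{\bar y\,\sigma(b_j,\cdot)+8\gamma-\pen(u_j,\cdot)}{1-8\gamma}.
\]
As $0\le\pen\le8\gamma$, we have $0\le y_j'\le1$. Also $y_j'(u)\le9\gamma/(1-8\gamma)\le1/2$ for $u\ne b_j$. So we may take $z_j'=b_j$, or any value if $b_j=\bot$.

After $4K^2$ cycles, $\lambda=(1-\frac1{4K})^{4K^2}\le2^{-K}$, which gives (ii). A cycle has at most $2p$ questions, which gives the depth. Every displayed function $F$ belongs to $\cV$ and lies between $\lambda-1-8\gamma\lambda\ge-1$ and $2\lambda-1\le1$.
\end{proof}

\subsection{The Hard MDPs}
We use $n=\lfloor d/d_0\rfloor\ge1$ copies of the tree, with independent secrets $x^1,\dots,x^n$. An episode starts by entering the root of a uniformly random copy. We describe one copy, omitting the copy index and the step from the state.

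Let $\ell=K^2M$. A state $(\nu,t,u)$ consists of an internal node $\nu$, the number $t\in\{0,\dots,\ell-1\}$ of offers still to come, and an offered answer $u$. To \emph{enter} an internal node $\nu$ is to move to $(\nu,\ell-1,u)$ with $u$ uniform. To enter a leaf is to move to an absorbing state. There are two actions.
\begin{itemize}
\item \textsf{accept} enters $\nu u$.
\item \textsf{wait} moves to $(\nu,t-1,u')$ with $u'$ uniform if $t>0$, and enters $\nu\bot$ if $t=0$.
\end{itemize}
We keep only reachable states. A leaf is entered within $256K^4\ell\le H$ steps. The transitions do not depend on the secrets.

Let $\alpha_t=(1-1/m_\nu)^t$, so that $\alpha_\ell\le2^{-K}$. At $s=(\nu,t,u)$ define
\[
q(s,\textsf{accept})=F_{\nu u}(x),\qquad q(s,\textsf{wait})=(1-\alpha_t)F_\nu(x)+\alpha_tF_{\nu\bot}(x).
\]
Set $q=0$ at absorbing states and after step $H$. Let $v(s)=\max_aq(s,a)$ and
\[
\beta(s,a)=q(s,a)-\EE[v(s')\mid s,a]\in[-2,2].
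\]
The reward at $(s,a)$ is Bernoulli with mean $1/2+\beta(s,a)/4$, independent of the next state. Backward induction shows that at step $h$,
\[
Q^*(s,a)=(H-h+1)/2+q(s,a)/4 .
\]
As functions of $(x^1,\dots,x^n)$, these values span a space of dimension at most $nd_0\le d$. Lemma~\ref{lem:feat} gives Assumption~\ref{as:lin} with $B=dH$. The expert returns an optimal action and breaks ties in favor of \textsf{wait}.

Let $\beta_0(s,a)=-1$ if $(s,a)$ enters a leaf, and $\beta_0(s,a)=0$ otherwise. The next lemma says that all feedback can usually be predicted without the secret.

\begin{lem}\label{lem:null}
For every fixed $(s,a)$, we have $\EE_x|\beta(s,a)-\beta_0(s,a)|\le8\cdot2^{-K}$. For every fixed $s$, the expert returns \textsf{accept} with probability at most $2/M$.
\end{lem}
\begin{proof}
Suppose $x$ is regular at $\nu$. By \eqref{eq:reg}, $v(\nu,t,u)=F_\nu(x)$ if $u$ is true, and waiting is optimal if $u$ is false. Averaging over $u$ gives
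\begin{equation}\label{eq:avg}
\EE_u\,v(\nu,t,u)=(1-\alpha_{t+1})F_\nu(x)+\alpha_{t+1}F_{\nu\bot}(x).
\end{equation}
So $\beta=0$ for a wait that stays at $\nu$, and $|\beta|\le2\alpha_\ell\le2\cdot2^{-K}$ for a move that enters $\nu$. By Lemma~\ref{lem:tree}(i), irregular secrets add at most $4\cdot2^{-K}$ to the expectation. For a move that enters a leaf $\nu$, we have $\beta=F_\nu(x)$ and Lemma~\ref{lem:tree}(ii) applies. At absorbing states $\beta=0$.

The expert accepts only if the offer is true or $x$ is irregular. This has probability at most $1/M+2\cdot2^{-K}\le2/M$.
\end{proof}

Let $\Lambda_k(\pi)\ge0$ be the suboptimality of $\pi$ given that the episode starts in copy $k$. We say that $\pi$ \emph{solves} copy $k$ if $\Lambda_k(\pi)<1/20$.

\begin{lem}\label{lem:blind}
A policy chosen independently of $x^k$ solves copy $k$ with probability at most $0.005$.
\end{lem}
\begin{proof}
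Let $\tau$ be the step whose action enters a node of depth $p$. By Lemma~\ref{lem:tree}(iii), $q(s_\tau,a_\tau)=S_b(x^k)/2$, where $b$ is determined by the trajectory. By \eqref{eq:pdl},
\[
4\Lambda_k(\pi)\ge\EE_\pi\sum_{h\le\tau}\big(v(s_h)-q(s_h,a_h)\big)=\EE_\pi\Big[v(s_1)-q(s_\tau,a_\tau)-\sum_{h<\tau}\beta(s_h,a_h)\Big].
\]
Every secret is regular before depth $p$. So \eqref{eq:avg} gives $\EE v(s_1)\ge1/2-2\cdot2^{-K}$, and the last sum has at most $p-1$ nonzero terms, each at most $2\cdot2^{-K}$. Since $2p\,2^{-K}\le1/20$,
\[
4\Lambda_k(\pi)\ge\tfrac12-\tfrac12\EE_\pi S_b(x^k)-\tfrac1{20}.
\]
Solving the copy therefore requires $\EE_\pi S_b(x^k)>1/2$. The law of $b$ under $\pi$ does not depend on $x^k$. By \eqref{eq:score} and Markov's inequality, this event has probability at most $2(\gamma+1/M)\le0.005$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose the learner makes at most $nM/1000=\Omega(dH/K^{18})$ queries. Let $n_k$ be the number that it makes in copy $k$.

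For each $k$, consider a modified run in which, inside copy $k$, the expert always says \textsf{wait} and the rewards have mean $1/2+\beta_0/4$. The other copies are unchanged. This run is independent of $x^k$. Couple it with the real run by sharing the secrets, the learner's randomness, the transition randomness, and the uniform variables that generate the Bernoulli rewards.

Consider the samples of the modified run and its first $\lfloor M/40\rfloor$ queries in copy $k$. Their locations are independent of $x^k$. By Lemma~\ref{lem:null} and a union bound, the probability that the real environment would answer any of them differently is at most
\[
\frac M{40}\cdot\frac2M+N\cdot2\cdot2^{-K}\le0.051 .
\]
If none is answered differently and $n_k\le M/40$, the two runs coincide. By Lemma~\ref{lem:blind}, the real output solves copy $k$ with probability at most $0.005+0.051+\PP(n_k>M/40)$.

The query budget implies that at most $0.04n$ copies have $n_k>M/40$. So the expected fraction of solved copies is at most $0.1$. With probability at least $0.8$, at least half of the copies are unsolved, and then the suboptimality is at least $1/40>0.02$. This holds on average over the secrets, and hence for some choice of them.
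\end{proof}

\section{Proof of Theorem 4}\label{app:subopt}
\begin{proof}
Let $k\ge0$ be the largest integer with $4^{-k}/(4m)>\epsilon$. Then $2^k\ge1/(4\sqrt{m\epsilon})$ and $k\le m-10$. Put $U=m2^k$.

\emph{The MDP.} The secret is a uniform $x\in\{0,1\}^m$. A state is a pair $(y,t)$, where $y$ is a binary string with $k\le|y|\le m$ and $t\in\{0,\dots,U-1\}$ is a tag. Tags are drawn uniformly and afresh at every step. The initial string is uniform in $\{0,1\}^k$. The actions are $0$, $1$, \textsf{stop} and \textsf{pay}. Actions $0$ and $1$ append a bit to $y$, and behave as \textsf{stop} when $|y|=m$. The actions \textsf{stop} and \textsf{pay} lead to an absorbing state.

Rewards are Bernoulli with mean $(1+\bar r)/2$. Here $\bar r=-1$ for \textsf{pay} at a non-absorbing state, $\bar r=1/U$ for the append that completes the string $x$, and $\bar r=0$ otherwise. We compute values in terms of $\bar r$. Actual values are obtained by halving them and adding half the number of remaining steps.

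\emph{The expert.} For each $y$, fix an independent uniform offset $o_y\in\{0,\dots,U-1\}$ as part of the instance. Let $D(y)$ be the number of $j\le|y|$ with $y_j\ne x_j$. At $(y,t)$ the expert
\begin{itemize}
\item appends $x_{|y|+1}$ if $D(y)=0$ and $|y|<m$;
\item plays \textsf{pay} if $|y|>k$ and $\big((t-o_y)\bmod U\big)<D(y)-1$;
\item plays \textsf{stop} otherwise, as it does at absorbing states.
\end{itemize}
If $|y|>k$ and $D(y)\ge1$, the expert's value at $y$, averaged over the tag, is $(1-D(y))/U$. At a proper prefix of $x$ it is $1/U$. Hence, for $|y|<m$, the action value of appending $b$ is $(1-D(yb))/U$, which is affine in $x$. All other action values are constant. Lemma~\ref{lem:feat} shows that $Q^{\pi^\circ}$ is linear with $d=m+1$ and $B=dH$. The expert's expected total is $2^{-k}/U$. No policy does better, because the only positive reward requires the initial string to be a prefix of $x$.

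\emph{The learner.} Consider a modified run in which the expert always says \textsf{stop} and the reward $1/U$ is removed. It is independent of $x$ and of the offsets. Couple it with the real run as in Appendix~\ref{app:lower}. Each query would be answered differently with probability at most $2^{-k}+m/U=2\cdot2^{-k}$, and each sample with probability at most $2^{-m}$. The learner makes at most $2^k/16$ queries, so the runs differ with probability at most $1/8+2^{-10}$.

For a policy independent of $x$, the probability of reaching the string $x$ has mean at most $2^{-m}$. By Markov's inequality, it exceeds $2^{-k}/2$ with probability at most $2^{k+1-m}\le2^{-9}$. So, with probability more than $1/2$, the real output has expected total at most $2^{-k}/(2U)$. In actual rewards, it then falls short of the expert by at least $2^{-k}/(4U)=4^{-k}/(4m)>\epsilon$. Some fixed instance attains this failure probability.
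\end{proof}

\section{Extensions}\label{app:ext}
\subsection{Noisy Experts}
Suppose, in the spirit of the bounded noise model of \cite{ky22}, that each query at $s$ independently returns a fixed optimal action $\pi^*(s)$ with probability at least $1/2+\Delta$. Replace each query by a majority vote over $\lceil\log(20T)/(2\Delta^2)\rceil$ repetitions. By Hoeffding's inequality, all votes in one run are correct with probability at least $0.95$. The run then succeeds with probability at least $3/4$, which suffices for the same repetition argument. Theorem~\ref{thm:main} therefore holds with $\tilde O(dH/\Delta^2)$ queries.

\subsection{Step-Dependent Parameters}
Suppose that $Q^*(s,a)=\ip{\phi(s,a)}{\theta_h^*}$ at step $h$, with $\|\theta_h^*\|_2\le B$. Placing the features of different steps in disjoint blocks gives Assumption~\ref{as:lin} with dimension $dH$ and norm bound $B\sqrt H$. Theorem~\ref{thm:main} then gives $\tilde O(dH^2)$ queries. We do not claim that this bound is tight for that model.

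\end{document}
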